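# The best rate of density estimation that unknown censoring can provide for lifetimes missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract**

Right censored lifetimes are missing not at random when the chance of recording an observation depends on its value. Suppose that this chance is an unknown function of the censored lifetime, bounded away from one, and that the censoring distribution is also unknown. On the interval of estimation, the chance and the density of interest are assumed to be positive and to have $\alpha$ square integrable derivatives. It is shown that the density is identifiable if and only if there is no subinterval on which the censoring distribution function is this smooth. No extra sample or instrument is used. The main result determines how fast the local minimax mean integrated squared error can decrease. With $D=4\alpha^2+4\alpha-1$, it is $O(n^{-2\alpha(2\alpha-1)/D}\ln^s n)$ for some censoring distribution if and only if $s>8\alpha^2/D$. The lower bound covers all censoring distributions that extend beyond the interval. The matching example has a density, and the estimator needs only $\alpha$ and a bound defining the function class.

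*Keywords:* Identifiability, Integrated squared error, Minimax lower bound, Missing not at random, Survival analysis.

## 1. Introduction

The problem is to estimate the density $f^T$ of a lifetime $T$ on a finite interval, under the mean integrated squared error (MISE), when observations are right censored and then missing not at random. The aim is to find how far the theory of Efromovich and Fuksman (2024) extends to this setting without additional data. The first subsection reviews known results, and the second describes the model and the findings.

### 1.1. Review of known results

For direct observations and an $\alpha$-fold differentiable density, the optimal rate of the MISE is $n^{-2\alpha/(2\alpha+1)}$, see Tsybakov (2009). Efromovich and Fuksman (2024) show that this rate is preserved for censored lifetimes that are missing completely at random (MCAR), and they find the sharp constant. They also give an upper bound for missing at random (MAR), where availability depends on the always observed indicator of censoring. For uncensored multivariate data, Zou et al. (2026) obtain the classical rate, up to a logarithm, under general MAR patterns.

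Efromovich and Fuksman (2024) regard missing not at random (MNAR) as ruling out consistent estimation, and their first open problem asks what additional information is necessary. Without censoring the obstacle is clear, since the data reveal only the product of the density and the availability likelihood.

Known remedies add information or structure. They include an extra sample (Efromovich, 2018), a parametric selection function (Sun and Wang, 2006), a Lexis diagram sampling scheme (Brunel, Comte and Guilloux, 2006), and a shadow variable (Li, Miao and Tchetgen Tchetgen, 2021). Hu, Lawless and Suzuki (1998) compensate for missing censoring times by information about their distribution. The closest recent work is Hoshino, Otsu and Toyabe (2026), where censoring times may be MNAR. There all event times are recorded, and identification uses censoring times observed for subjects who had the event. In the model below both kinds of times may be missing, and the censoring time is never observed after an event.

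The idea that an irregularity can be separated from a smooth nuisance function is not new. It underlies regression discontinuity designs (Hahn, Todd and van der Klaauw, 2001) and tests based on density jumps or bunching (McCrary, 2008; Caetano, 2015). Here the irregularity is supplied by the censoring distribution. To the best of our knowledge, the resulting identification criterion and rates are new.

### 1.2. Considered model, terminology and notations

Let $C$ be the censoring lifetime, $V=\min(T,C)$ and $\Delta=I(T\le C)$. The availability $A$ is Bernoulli with probability of success $w(V)$, where the availability likelihood $w$ is unknown. As in Efromovich and Fuksman (2024), an i.i.d. sample of size $n$ from $(AV,\Delta,A)$ is the *partial* missing model, and one from $(AV,A\Delta,A)$ is the *complete* missing model. Lower bounds are proved for the more informative partial model, and estimators use only the complete one. Hence the theorems apply to both. The interval of estimation is rescaled to $[0,1]$.

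To see how censoring can help, suppose that $C$ has an atom of size $p$ at a point $t$. The subdensity of available uncensored lifetimes drops at $t$ by $w(t)f^T(t)p$. An available censored lifetime equals $t$ with probability $w(t)\mathbb P(T>t)p$. The ratio of these two observable quantities is the hazard rate of $T$ at $t$, and $w$ cancels.

Recovering a whole curve requires many such places, and they must share a total probability of at most one. This tradeoff leads to

$$D:=4\alpha^2+4\alpha-1,\qquad r_n:=n^{-2\alpha(2\alpha-1)/D},\qquad \kappa:=8\alpha^2/D. \tag{1}$$

Under the assumptions of Section 2, and for a positive nonincreasing sequence $\rho_n$, we prove that some censoring distribution permits the local minimax rate $r_n\rho_n^{-\kappa}$ if and only if $\sum_n\rho_n/n<\infty$. In particular, none permits the MCAR rate.

Section 2 presents the theory and Section 3 the examples that make it sharp. Section 4 contains the proofs, and Section 5 concludes.

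The distribution of $C$ is $G$, and it may have atoms. Set $S^T(t)=\mathbb P(T>t)$, $S^C(t)=\mathbb P(C>t)$, $\lambda=f^T/S^T$ and $q_n=\lceil\ln(n+3)\rceil$. Throughout, $\alpha\ge1$ is an integer. The Sobolev space $\mathcal S_\alpha(U)$ on an interval $U$ has the norm $\|u\|_\alpha^2=\sum_{k=0}^\alpha\int_U(u^{(k)})^2$, and $\mathcal S_\alpha:=\mathcal S_\alpha([0,1])$. A *dyadic interval of level $j$* is $[k2^{-j},(k+1)2^{-j})\subset[0,1)$. For $L=2^j$ these intervals are called *cells*. Unless stated otherwise, $B$ denotes generic positive constants depending only on $\alpha$ and the parameters $Q,\eta$ introduced below.

## 2. Theory

**Assumption 1.** *The lifetimes $T$ and $C$ are independent, $T$ has a density, and $\mathbb P(A=1\mid T,C)=w(V)$.*

**Assumption 2.** *The triple $(f^T,w,G)$ belongs to the class $\mathcal P(\alpha,Q)$ defined by*

$$\|f^T\|_\alpha\le Q,\qquad \|w\|_\alpha\le Q,\qquad \min\Big\{\min_{[0,1]}f^T,\ \min_{[0,1]}w,\ S^T(1),\ S^C(1)\Big\}\ge 1/Q .$$

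Assumption 1 is in force throughout. Lower bounds are local, and they use the following class.

**Assumption 3.** *An anchor $(f_0,w_0,G_0)\in\mathcal P(\alpha,Q)$ satisfies $w_0\le1-1/Q$ on $[0,\infty)$. For a fixed $\eta\in(0,1/2]$, the local class $\mathcal F$ consists of the triples such that $\|f^T-f_0\|_\alpha\le\eta$, $\|w-w_0\|_\alpha\le\eta$, $G\ll G_0$, and on $[0,\infty)$*

$$|f^T-f_0|\le\eta f_0,\qquad |w-w_0|\le\eta w_0,\qquad |dG/dG_0-1|\le\eta .$$

Note that $\mathcal F\subset\mathcal P(\alpha,2Q)$ and that the anchor may be MCAR. The survival functions and the hazard rate of the anchor are denoted by $S_0^T,S_0^C,\lambda_0$.

### 2.1. Identification

The measures $\nu_\delta(dv):=\mathbb P(V\in dv,\Delta=\delta,A=1)$, $\delta\in\{0,1\}$, are observable, and

$$\nu_1(dv)=g(v)\,dv,\quad g:=wf^TS^C,\qquad \nu_0(dv)=w(v)S^T(v)\,G(dv). \tag{2}$$

Introduce $\psi:=1/(wf^T)$ and $a:=1/(wS^T)$. In these parameters the model becomes the linear equation

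$$\psi(t)g(t)+\int_{[0,t]}a\,d\nu_0=1,\qquad t\in[0,1]. \tag{3}$$

Because $\lambda=a/\psi$, the density on $[0,1]$ equals

$$f_{\psi,a}(t):=\frac{a(t)}{\psi(t)}\exp\Big\{-\int_0^t\frac{a(v)}{\psi(v)}dv\Big\}. \tag{4}$$

For a candidate pair $(\tilde\psi,\tilde a)$, the integrated residual of (3) is

$$M(t;\tilde\psi,\tilde a):=\int_{[0,t]}\tilde\psi\,d\nu_1+\int_{[0,t]}(t-v)\tilde a(v)\,\nu_0(dv)-t. \tag{5}$$

It has a sample mean estimate $\hat M$, obtained by replacing $\nu_0,\nu_1$ with their empirical versions.

Call $G$ *nowhere smooth* if there is no interval $U\subset(0,1)$ of positive length with $S^C\in\mathcal S_\alpha(U)$. A distribution with atoms dense in $[0,1]$ is nowhere smooth. For $\alpha\ge2$, so is one with a continuous, nowhere differentiable density.

**Theorem 1.** *(i) Let Assumption 2 hold and let $G$ be nowhere smooth. Then $(\psi,a)$ is the only pair in $\mathcal S_\alpha\times\mathcal S_\alpha$ for which $M$ vanishes on $[0,1]$. Hence the distribution of $(AV,A\Delta,A)$ determines $f^T$, $w$ and $G$ on $[0,1]$. There is an estimator, depending only on $\alpha$ and $Q$, whose MISE tends to zero at every such triple.*

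*(ii) Let Assumption 3 hold and suppose that $G_0$ is not nowhere smooth. Then $\mathcal F$ contains a triple that has the same distribution of $(AV,\Delta,A)$ as the anchor and a different density $f^T$ on $[0,1]$.*

Part (ii) confirms the negative view of MNAR for familiar censoring distributions such as the uniform and the exponential. Part (i) shows that it fails for all nowhere smooth ones. The convergence in part (i) is pointwise in the triple, and we now turn to uniform rates.

### 2.2. Lower bound

Fix $f_0,w_0,\eta$, and consider the local minimax risk as a function of the anchor censoring distribution,

$$R_n(G_0):=\inf_{\hat f}\sup_{\mathcal F}\ \mathbb E\int_0^1(\hat f(t)-f^T(t))^2dt. \tag{6}$$

The infimum is over all oracle-estimators that use the partial missing sample and know $\mathcal F$. Thus the oracle knows the anchor, and it knows $G$ up to a factor $1\pm\eta$.

**Theorem 2.** *Let Assumption 3 hold. Then, with a constant that does not depend on the anchor,*

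$$R_n(G_0)\ge r_n/B\quad\text{for all } n,\qquad\text{and}\qquad \sum_{n=1}^\infty\frac1n\Big[\frac{r_n}{R_n(G_0)}\Big]^{1/\kappa}\le B. \tag{7}$$

The first inequality applies even if $G_0$ is chosen for the given $n$. The second says that one censoring distribution cannot be favorable for all sample sizes. For a bounded censoring density the exponent is strictly smaller.

**Proposition 1.** *Let Assumption 3 hold, and let $G_0$ have a density bounded by $K$ on $[0,1]$. Then $R_n(G_0)\ge n^{-2\alpha(\alpha-1)/(2\alpha^2+\alpha-1)}/B$, where $B$ also depends on $K$.*

### 2.3. Estimator

For $L=2^j$, let $h=h(n,L)$ be the integer power of two, and $\mu=\mu(n,L)$ the number, defined by

$$L/n\le h^{2\alpha}<4^\alpha L/n,\qquad \mu:=(Lh)^{\alpha-1/2}. \tag{8}$$

For a dyadic interval $J$ of length $h$, its *neighbors* are the intervals $J+ih$, $i\in\{-1,1,2,\dots,\alpha\}$. Its *window* $W(J)$ is the union of $J$ and its neighbors. We say that a measure $H$ has *$(L,p,\tau)$-clusters* if each of the $L$ cells contains a window $W(J)$, with $|J|=h(n,L)$, such that

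$$H(J)\ge p,\qquad H(W(J)\setminus J)\le\tau H(J). \tag{9}$$

Choose $Q_1=Q_1(\alpha,Q)$ so that, throughout $\mathcal P(\alpha,Q)$, both $\psi$ and $a$ belong to

$$\mathcal B:=\{u:\ \|u\|_\alpha\le Q_1,\ u\ge1/Q_1\text{ on }[0,1]\}.$$

This set is convex and compact in the uniform norm, and its elements have uniformly bounded variation. For $J=[u,u+h)$ set

$$E_J(\tilde\psi,\tilde a):=h^{-1}\big[M(u+h;\tilde\psi,\tilde a)-M(u;\tilde\psi,\tilde a)\big]. \tag{10}$$

**Algorithm of density estimation.**

*Step 1.* From the first $\lfloor n/2\rfloor$ observations compute the empirical version $\check\nu_0$ of $\nu_0$.

*Step 2.* Let $\hat L$ be the largest power of two $L\ge2\alpha$ for which $\check\nu_0$ has $(L,\mu(n,L),1/q_n)$-clusters. In each cell select the leftmost interval satisfying (9). If there is no such $L$, return $\hat f=0$.

*Step 3.* From the remaining observations compute the empirical versions $\hat E_J$ of (10). Let $(\hat\psi,\hat a)$ be a measurable minimizer of $\sum\hat E_J^2$ over $\mathcal B\times\mathcal B$, where the sum is over all neighbors of the selected intervals.

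*Step 4.* Return $\hat f:=f_{\hat\psi,\hat a}$.

Step 3 is a convex least squares problem. The algorithm uses $\alpha$ and $Q$, and it has no other information about $w$ or $G$.

**Theorem 3.** *Let Assumption 2 hold. If $G$ has $(L,\,2Q^2\mu(n,L),\,q_n^{-2})$-clusters for a power of two $L\ge2\alpha$, then*

$$\mathbb E\int_0^1(\hat f(t)-f^T(t))^2dt\le BL^{-2\alpha}.$$

## 3. Most favorable censoring distributions

### 3.1. A fixed continuous distribution

Efromovich and Fuksman (2024) assume that $C$ is continuous, and the main example has a density.

Let $\rho_n$ be positive and nonincreasing, with $\sum_n\rho_n/n<\infty$. Set $m_j:=\rho_{2^j}+q_{2^j}^{-2}$, so that $\sum_{j\ge0} m_j<\infty$, and set $\ell_j:=2^{-(j+2)^2}$. For a dyadic interval $I$ of level $j$, let $t_I$ be its midpoint, and call $K_I:=[t_I,t_I+\ell_j)$ its *spike*. Starting from $\gamma_0=1$ on $[0,1)$, define

$$d_I:=\gamma_j(t_I-2^{-j-2}),\qquad \gamma_{j+1}:=\gamma_j+\frac{m_j}{2^j\ell_j}\sum_{I\text{ of level }j}d_I\mathbf 1_{K_I}. \tag{11}$$

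The weights $d_I$ make new spikes stand out even inside old ones. The increasing limit $\gamma$ is integrable, as shown in Section 4. Let $G_*$ have density $\gamma/(2\int_0^1\gamma)$ on $[0,1)$ and density $1/2$ on $[1,2)$. It depends on the sequence $\rho_n$ but not on $\alpha$.

**Theorem 4.** *Uniformly over triples in $\mathcal P(\alpha,Q)$ with $Q^{-1}G_*\le G\le QG_*$, the estimator of Section 2.3 satisfies*

$$\mathbb E\int_0^1(\hat f(t)-f^T(t))^2dt\le Br_n\rho_n^{-\kappa}, \tag{12}$$

*where $B$ also depends on the sequence $\rho_n$.*

Theorem 2, together with Theorem 4 applied with $2Q$ in place of $Q$, gives the main result.

**Corollary 1.** *Fix $f_0,w_0,\eta$ as in Assumption 3, and let $\rho_n$ be positive and nonincreasing. A censoring distribution $G_0$ with $G_0((1,\infty))>0$ and $R_n(G_0)=O(r_n\rho_n^{-\kappa})$ exists if and only if $\sum_n\rho_n/n<\infty$. If it exists, it can be chosen to have a density. In particular, $R_n(G_0)=O(r_n\ln^sn)$ is possible if and only if $s>\kappa$.*

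Table 1: Exponents of $1/n$ in the MISE, and the critical power of the logarithm

| $\alpha$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| MCAR | 2/3 | 4/5 | 6/7 | 8/9 |
| MNAR, most favorable censoring | 2/7 | 12/23 | 30/47 | 56/79 |
| $\kappa$ | 8/7 | 32/23 | 72/47 | 128/79 |

### 3.2. Censoring on equally spaced dates

The logarithmic factor disappears if the censoring distribution may depend on $n$.

**Corollary 2.** *Fix $f_0,w_0,\eta$ as in Assumption 3. The infimum of $R_n(G_0)$ over all $G_0$ with $G_0((1,\infty))\ge1/Q$ lies between $r_n/B$ and $Br_n$. The upper bound is attained by dividing probability $1/2$ equally among $L\asymp n^{(2\alpha-1)/D}$ equally spaced points of $[0,1]$, with a suitable $L$, and placing the rest beyond $1$.*

## 4. Proofs

We use the standard facts that $\mathcal S_\alpha$ embeds compactly into $C[0,1]$, that $\|uv\|_\alpha\le B\|u\|_\alpha\|v\|_\alpha$, and that composition with a smooth function is Lipschitz on bounded subsets of $\mathcal S_\alpha$. We also use the DKW inequality (Massart, 1990): an empirical distribution function based on $N$ observations satisfies $\mathbb P(\sup|F_N-F|>x)\le2e^{-2Nx^2}$.

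Two relations appear repeatedly. First, (8) gives

$$L^Dn^{1-2\alpha}\le(L\mu)^{4\alpha}\le BL^Dn^{1-2\alpha}. \tag{13}$$

Second, for a candidate pair set $x:=\tilde\psi/\psi-1$, $y:=\tilde a/a-1$ and $z:=y-x$. By (2) and (5), $M(t;\tilde\psi,\tilde a)=\int_0^te(v)dv$, where

$$e(t):=x(t)S^C(t)+\int_{[0,t]}y\,dG. \tag{14}$$

The candidate hazard rate satisfies $\tilde a/\tilde\psi-\lambda=\lambda z/(1+x)$.

**Proof of Theorem 1.** (i) Suppose that $M\equiv0$ for a pair in $\mathcal S_\alpha\times\mathcal S_\alpha$. Then $x,y\in\mathcal S_\alpha$, and $e=0$ on $[0,1)$ by right continuity. Differentiating (14) in the sense of measures gives

$$x'S^C\,dt+z\,dG=0\quad\text{on }(0,1).$$

If $z\not\equiv0$, then $z$ has no zero on some closed interval $U\subset(0,1)$ of positive length. On $U$ the function $S^C$ is then absolutely continuous, with $(\ln S^C)'=x'/z\in\mathcal S_{\alpha-1}(U)$, where $\mathcal S_0=L_2$. Thus $S^C\in\mathcal S_\alpha(U)$, a contradiction. Hence $z\equiv0$ and $x'=0$, so $x=y$ is a constant. By (14) this constant equals $e$, which is zero. This proves uniqueness. Now (4), $w=1/(aS^T)$ and $dG=a\,d\nu_0$ identify the triple on $[0,1]$.

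For consistency, minimize $\sup_{t\in[0,1]}|\hat M|$ over $\mathcal B\times\mathcal B$. Integration by parts and the Glivenko–Cantelli theorem show that $\hat M-M\to0$ almost surely, uniformly in $t$ and in the pair. Since $M\equiv0$ at the true pair, every uniform limit point of the minimizers has $M\equiv0$. By compactness and uniqueness, the minimizers converge uniformly to $(\psi,a)$. The corresponding estimates (4) are uniformly bounded, so their MISE tends to zero.

(ii) Let $S_0^C\in\mathcal S_\alpha(U)$ for a closed interval $U\subset(0,1)$ of positive length. On $U$ let $\lambda_0^C$ be the anchor hazard rate of $C$, and set $S_0^V=S_0^TS_0^C$, $p_1=\lambda_0S_0^V$ and $p_0=\lambda_0^CS_0^V$. Choose a nonzero $C^\infty$ function $u$, supported in the interior of $U$, with $\int up_0=\int up_1=0$. It may be scaled to be as small as desired. On $U$ put

$$S^V(t):=S_0^V(t)-\int_0^tu\,(p_0+p_1)\,dv,\qquad \phi:=(1+u)S_0^V/S^V,$$

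and put $\phi=1$ elsewhere. Then $\phi=1$ near the ends of $U$, and $\|\phi-1\|_\alpha$ is small.

Following the competing risks construction of Tsiatis (1975), take independent lifetimes with survival functions

$$S_0^T(t)\exp\Big\{-\int_0^t(\phi-1)\lambda_0\,dv\Big\},\qquad S_0^C(t)\exp\Big\{-\int_0^t(\phi-1)\lambda_0^C\,dv\Big\}.$$

On $U$ both hazard rates are multiplied by $\phi$, and their sum is $-(\ln S^V)'$. So the new survival function of $V$ is $S^V$ on $U$ and is unchanged elsewhere. Consequently the distribution of $(V,\Delta)$ is multiplied by $1+u(V)$.

Take $w=w_0/(1+u)$. Then $\nu_0$, $\nu_1$ and $\mathbb P(\Delta=1)$ are unchanged, and so is the distribution of $(AV,\Delta,A)$. For small $u$ we have $w\le1$, and the triple belongs to $\mathcal F$. Finally, $\phi\equiv1$ would give $S^V=S_0^V$ and then $u\equiv0$. So the hazard rate of $T$, and hence its density, has changed. Theorem 1 is proved.

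**Proof of Theorem 2.** The proof has two parts. Lemma 1 changes the hazard rate on a cell while keeping $\nu_0$ fixed, and it hides most of the effect on $\nu_1$ in the smooth factor $wf^T$. This works unless $G_0$ is concentrated inside the cell. Lemma 2 shows that the concentration available to $G_0$ is summable over the levels.

**Lemma 1.** *Let Assumption 3 hold. There is $L_0=L_0(\alpha,Q,\eta)$ with the following property. Let $L\ge L_0$ be a power of two, let $h,\mu$ be given by (8), and let $Lh\le1/16$. Suppose that at least $L/4$ cells $I$ satisfy*

$$G_0(I)\le4/L,\qquad \sum_{J\subset I}G_0(J)^2\le80\mu^2, \tag{15}$$

*where the sum is over dyadic intervals of length $h$. Then $R_n(G_0)\ge L^{-2\alpha}/B$.*

*Proof. Construction on one cell.* Call the cells satisfying (15) good. Set $\varepsilon=cL^{-\alpha}$, where $c>0$ will be small. Until $c$ is fixed, the constants $B$ do not depend on it. Take orthonormal $C^\infty$ functions $v_1,\dots,v_5$ supported in $(1/4,3/4)$. For a good cell $I=[u_I,u_I+1/L)$ and a unit vector $\theta\in\mathbb R^5$, set

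$$y(t)=\varepsilon\sum_{i=1}^5\theta_iv_i(L(t-u_I)).$$

Restrict $\theta$ to a four-dimensional subspace on which $\int y\,dG_0=0$. Let $k$ be a fixed $C^\infty$ probability density supported in $[-1,1]$, and let $k_h=h^{-1}k(\cdot/h)$. Define

$$Y(t):=\int_{[0,t]}y\,dG_0,\qquad X^*:=\frac{Y}{S_0^C-Y},\qquad X:=X^**k_h,$$

with $X^*=0$ outside $I$. Both $Y$ and $X^*$ vanish outside the middle half of $I$, and $X$ is supported in the interior of $I$. All three functions are bounded by $B\varepsilon/L$.

For $|s-t|\le h$ we have

$$|X^*(s)-X^*(t)|\le B\varepsilon\,G_0(I\cap[t-h,t+h]).$$

The interval $[t-h,t+h]$ meets at most three dyadic intervals of length $h$. Therefore

$$\int G_0(I\cap[t-h,t+h])^2dt\le9h\sum_{J\subset I}G_0(J)^2\le Bh\mu^2.$$

Since $\int k_h=1$ and $\int k_h^{(i)}=0$ for $i\ge1$, it follows that

$$\int(X-X^*)^2\le B\varepsilon^2h\mu^2,\qquad \int(X^{(i)})^2\le B\varepsilon^2h^{1-2i}\mu^2\le Bc^2/L,\quad 1\le i\le\alpha. \tag{16}$$

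Set $Z_I(t):=\int_{u_I}^t\lambda_0(y+X+yX)\,dv$ and $g_0:=w_0f_0S_0^C$. The three numbers

$$Z_I(u_I+1/L),\qquad \int_IS_0^Te^{-Z_I}(1+y)\,dG_0,\qquad \int_Ig_0\frac{1+X}{1+X^*}\,dt \tag{17}$$

depend continuously on $\theta$. By the Borsuk–Ulam theorem (Matoušek, 2003), a continuous map from the unit sphere of $\mathbb R^4$ to $\mathbb R^3$ takes equal values at some pair of antipodal points. Fix $\theta_I$ such that (17) is the same for $\theta_I$ and $-\theta_I$.

*The hypotheses.* For signs $\sigma=(\sigma_I)$, use $\sigma_I\theta_I$ on each good cell. From now on $y,Y,X^*,X$ denote the sums over the good cells. Set $Z(t):=\int_0^{\min(t,1)}\lambda_0(y+X+yX)\,dv$ and

$$f_\sigma:=f_0(1+y)(1+X)e^{-Z},\qquad w_\sigma:=\frac{w_0e^Z}{1+y},\qquad dG_\sigma:=(1+y)\,dG_0.$$

Then $f_\sigma$ is a density with survival function $S_0^Te^{-Z}$, and $G_\sigma$ is a distribution with survival function $S_0^C-Y$. By the choice of $\varepsilon$ and (16), the norms $\|y\|_\alpha,\|X\|_\alpha,\|Z\|_\alpha$ are at most $Bc$. Hence, for small $c$, we have $w_\sigma\le1$ and all these triples belong to $\mathcal F$.

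*Distance between the observed distributions.* By (2), $\nu_0$ does not depend on $\sigma$, and $\nu_1$ has density $g_0(1+X)/(1+X^*)$.

Flip one sign $\sigma_I$. By the first number in (17), $Z$ is unchanged outside $I$. By the second, $\mathbb P(\Delta=0)=\int S_0^Te^{-Z}dG_\sigma$ is unchanged. By the third, the total mass of $\nu_1$ is unchanged. Thus both probabilities $\mathbb P(A=0,\Delta=\delta)$ are unchanged, and the two distributions of $(AV,\Delta,A)$ differ only through $\nu_1$ on $I$.

By (16) and (8), their squared Hellinger distance is at most

$$B\varepsilon^2h\mu^2=Bc^2h^{2\alpha}/L\le Bc^2/n.$$

Now fix $c$ so small that the total variation distance between the two samples is at most $1/2$.

*Distance between the densities.* Let $y_I$ be the perturbation given by $\theta_I$. On $I$ the two densities have the form

$$f_\pm=f_0e^{-Z(u_I)}\big(1\pm y_I+O(\varepsilon/L)\big),\qquad \int_Iy_I^2=\varepsilon^2/L.$$

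So $\int_I(f_+-f_-)^2\ge\varepsilon^2/(BL)$ for $L\ge L_0$. For any estimator, the average of its two risks on $I$ is at least $\frac18\int_I(f_+-f_-)^2$. Averaging over $\sigma$ and summing over the good cells, as in Assouad's method (Tsybakov, 2009), gives $R_n(G_0)\ge\varepsilon^2/B$. Lemma 1 is proved.

The next lemma combines the Calderón–Zygmund decomposition (Stein, 1970) with Stechkin's estimate for the tails of a summable sequence (see DeVore, 1998).

**Lemma 2.** *For every probability distribution $G_0$ there are numbers $b_j\ge(j+1)^{-2}$, $j\ge0$, with $\sum_jb_j\le14$ and $1/4\le b_{j+1}/b_j\le2$, such that the following holds. For $L=2^j\ge4$ and any power of two $h\le1/L$, at least $L/4$ cells $I$ satisfy*

$$G_0(I)\le4/L,\qquad \sum_{J\subset I}G_0(J)^2\le64b_j^2/L^2+16h/L,$$

*where the sum is over dyadic intervals of length $h$.*

*Proof.* Let $U_1,U_2,\dots$ be the maximal dyadic intervals with $G_0(U_i)>4|U_i|$. They are disjoint and have total length at most $1/4$. Order them so that $p_i:=G_0(U_i)$ is nonincreasing, and append zeros if there are finitely many. Set

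$$b_j:=(j+1)^{-2}+\sum_{k\ge0}2^{-|k-j|/2}\,2^kp_{2^k}.$$

The bounds on $b_{j+1}/b_j$ are immediate. The bound on $\sum_j b_j$ follows from $\sum_k2^kp_{2^k}\le2\sum_ip_i\le2$. Also,

$$\Big(\sum_{i>L/4}p_i^2\Big)^{1/2}\le\sum_{k\ge j-2}2^{k/2}p_{2^k}\le4b_jL^{-1/2}. \tag{18}$$

Discard the cells contained in some $U_i$ and the cells containing one of $U_1,\dots,U_{L/4}$. At least $L/2$ cells remain, and each has $G_0(I)\le4/L$. By (18) and Markov's inequality, at least $L/4$ of them have $\sum_{U_i\subset I}p_i^2\le64b_j^2/L^2$.

In such a cell, the intervals $J$ contained in some $U_i$ contribute at most $\sum_{U_i\subset I}p_i^2$ to the sum of squares. Every other $J$ has $G_0(J)\le4h$, so these contribute at most $4hG_0(I)\le16h/L$. Lemma 2 is proved.

We now finish the proof of Theorem 2. Set

$$n_j:=\big\lfloor(2^{jD}b_j^{-4\alpha})^{1/(2\alpha-1)}\big\rfloor .$$

The following statements hold for $j\ge j_0$, where $j_0$ depends only on $\alpha,Q,\eta$. By Lemma 2 and $D-4\alpha=(2\alpha-1)(2\alpha+1)$, we have $2\le n_{j+1}/n_j\le B$.

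For $n=n_j$ and $L=2^j$, relation (13) gives $b_j\le L\mu\le Bb_j$. Hence

$$Lh=\mu^{2/(2\alpha-1)}\le B2^{-2j/(2\alpha-1)}\le\min(1/16,\,b_j^2).$$

The cells of Lemma 2 therefore satisfy (15), and Lemma 1 yields $R_{n_j}(G_0)\ge2^{-2\alpha j}/B$.

The risk (6) is nonincreasing in $n$. For $j>j_0$ and $n_{j-1}<n\le n_j$ we also have $r_n\le B2^{-2\alpha j}b_j^\kappa$. Thus

$$[r_n/R_n(G_0)]^{1/\kappa}\le Bb_j,\qquad n_{j-1}<n\le n_j.$$

The sum of $1/n$ over each such range is bounded. Finally, $n_{j_0}\le B$, and $R_n(G_0)\ge1/B$ for $n\le n_{j_0}$. Both assertions in (7) now follow from $\sum_jb_j\le14$. Theorem 2 is proved.

**Proof of Proposition 1.** Let $L\ge L_0$ be the smallest power of two with $L^{2\alpha^2+\alpha-1}\ge K^\alpha n^{\alpha-1}$. Then $L^{2\alpha+1}/n\to0$, so $Lh\to0$. By (8), $\mu^2L/h=L^{2\alpha}h^{2\alpha-2}\ge K$. At least $3L/4$ cells have $G_0(I)\le4/L$, and for them $\sum_{J\subset I}G_0(J)^2\le4Kh/L\le4\mu^2$. Lemma 1 gives the assertion for large $n$, and monotonicity of the risk covers the remaining $n$. Proposition 1 is proved.

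**Proof of Theorem 3.** The main step is a deterministic stability bound for equation (3).

**Lemma 3.** *Let Assumption 2 hold. There is $\tau_0=\tau_0(\alpha,Q)>0$ with the following property. Suppose that $L\ge2\alpha$ and that $G$ has $(L,\mu/2,\tau_0)$-clusters, located at intervals $J_1,\dots,J_L$. Then for all $(\tilde\psi,\tilde a)\in\mathcal B\times\mathcal B$,*

$$\int_0^1(f_{\tilde\psi,\tilde a}-f^T)^2\le BL^{-2\alpha}\Big[1+h^{1-2\alpha}\sum E_J(\tilde\psi,\tilde a)^2\Big], \tag{19}$$

*where the sum is over all neighbors of $J_1,\dots,J_L$.*

*Proof.* Use $x,y,z,e$ from (14). The norms $\|x\|_\alpha$ and $\|z\|_\alpha$ are bounded by $B$, and $E_J$ is the average of $e$ over $J$. The constants $B$ below do not depend on $\tau_0$.

*One window.* Fix $J=J_k$ with window $W$, and let $t_0$ be the left end of $W$. Let $\zeta$ be the largest $|E_{J'}|$ over the neighbors $J'$ of $J$. Let $\omega$ be the oscillation of $x$ on $W$, and let $\bar z$ be the supremum of $|z|$ on the cell. Set

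$$\beta:=h^{\alpha-1/2}\Big(\int_W(x^{(\alpha)})^2\Big)^{1/2},\qquad \vartheta:=\tau_0G(J)(\bar z+\omega).$$

With $s:=G([t_0,\infty))$ and $e_0:=\int_{[0,t_0)}y\,dG$, we have for $t\in W$

$$e(t)=e_0+sx(t)+\int_{[t_0,t]}(y(u)-x(t))\,G(du).$$

The part of the integral over $W\setminus J$ is at most $\vartheta$ in absolute value. Therefore, for $t\in W$,

$$|e(t)-e_0-sx(t)|\le\vartheta\quad\text{to the left of }J, \tag{20}$$

$$\Big|e(t)-e_0-\int_Jy\,dG-(s-G(J))x(t)\Big|\le\vartheta\quad\text{to the right of }J. \tag{21}$$

Note that $s-G(J)\ge1/Q$. By (21), there is a constant $x_0$ such that the averages of $x-x_0$ over the $\alpha$ right neighbors are at most $Q(\zeta+\vartheta)$ in absolute value.

By Taylor's formula, $x-x_0$ is within $B\beta$ on $W$ of a polynomial of degree less than $\alpha$. If such a polynomial has zero averages over the $\alpha$ right neighbors, then it has $\alpha$ distinct roots and vanishes. By scaling, its supremum on $W$ is thus at most $B$ times the largest of these averages in absolute value. We conclude that $\omega\le B(\zeta+\beta+\vartheta)$. For small $\tau_0$ this gives

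$$\omega+\vartheta\le B\big(\zeta+\beta+\tau_0G(J)\bar z\big). \tag{22}$$

Let $x_-$ and $x_+$ be the averages of $x$ over $J-h$ and $J+h$. By (20) and (21), the difference $E_{J+h}-E_{J-h}$ is within $2\vartheta$ of

$$\int_Jz\,dG+\int_J(x-x_+)\,dG+s(x_+-x_-).$$

Hence $|\int_Jz\,dG|\le2(\zeta+\omega+\vartheta)$. Since $z$ is continuous, this integral equals $G(J)z(t_k)$ for some $t_k$ in the closure of $J$. Using (22) and $G(J)\ge\mu/2$, and restoring the index $k$, we get

$$|z(t_k)|\le B(\zeta_k+\beta_k)/\mu+B\tau_0\bar z_k. \tag{23}$$

*All cells.* Group the cells into blocks of between $2\alpha$ and $4\alpha$ consecutive cells. Taking every other cell, we find in each block $\alpha$ points $t_k$ at mutual distances of at least $1/L$. Taylor's formula and Lagrange interpolation at these points give

$$\sup_{\text{block}}z^2\le B\sum_{k\in\text{block}}z(t_k)^2+BL^{1-2\alpha}\int_{\text{block}}(z^{(\alpha)})^2.$$

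Sum over the blocks and insert (23). For small $\tau_0$ the terms containing $\bar z_k$ are absorbed by the left side. Since $\sum_k\beta_k^2\le Bh^{2\alpha-1}$, we obtain

$$\int_0^1z^2\le\frac1L\sum_k\bar z_k^2\le BL^{-2\alpha}+\frac{B}{L\mu^2}\Big(h^{2\alpha-1}+\sum_k\zeta_k^2\Big).$$

Recall that $L\mu^2=L^{2\alpha}h^{2\alpha-1}$. Further, $|\tilde a/\tilde\psi-\lambda|\le B|z|$, and the map from a bounded nonnegative hazard rate to its density is Lipschitz in $L_2[0,1]$. This yields (19). Lemma 3 is proved.

We now analyze the algorithm. Whenever a window fits into a cell we have $Lh\le1$, and then (8) gives

$$L^{2\alpha+1}\le n,\qquad h\le2n^{-1/(2\alpha+1)},\qquad \mu^2\ge\frac1{nh}\ge\tfrac12n^{-1+1/(2\alpha+1)}. \tag{24}$$

The loss is bounded, so it suffices to consider $n\ge n_0(\alpha,Q)$.

*Steps 1 and 2.* Let $\Omega$ be the event that $|\check\nu_0(U)-\nu_0(U)|\le q_nn^{-1/2}$ for all intervals $U$. By the DKW inequality and (24), $\mathbb P(\Omega^c)\le B/n\le BL^{-2\alpha}$. On $\Omega$, again by (24), the errors of $\check\nu_0(J)$ and $\check\nu_0(W(J)\setminus J)$ are at most $\mu/q_n^2$ at every level where windows fit into cells. Also, $Q^{-2}G\le\nu_0\le G$ on $[0,1]$.

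On $\Omega$, the clusters assumed in the theorem thus satisfy

$$\check\nu_0(J)\ge\nu_0(J)/2\ge\mu,\qquad \check\nu_0(W(J)\setminus J)\le(Q^2+1)\nu_0(J)/q_n^2\le\check\nu_0(J)/q_n.$$

Hence $\hat L\ge L$. Conversely, the intervals selected at level $\hat L$ satisfy

$$G(J)\ge\check\nu_0(J)/2\ge\mu(n,\hat L)/2,\qquad G(W(J)\setminus J)\le4Q^2G(J)/q_n\le\tau_0G(J).$$

So Lemma 3 applies to them.

*Step 3.* Condition on the first part of the sample, and write $h=h(n,\hat L)$. Let $\hat\nu_0,\hat\nu_1$ be the empirical measures of the second part. For $J=[u,u+h)$, integration by parts gives $\sup_{\mathcal B\times\mathcal B}|\hat E_J-E_J|\le B\xi_J$, where

$$\xi_J:=h^{-1}\sup_{u\le t\le u+h}|(\hat\nu_1-\nu_1)((u,t])|+\sup_{0\le t\le1}|(\hat\nu_0-\nu_0)([0,t])|.$$

The second supremum has second moment at most $B/n$. For the first, condition on the binomial number of available uncensored lifetimes in $J$. The DKW inequality and the binomial variance bound its second moment by $B\nu_1(J)/n\le Bh/n$. Therefore $\mathbb E\xi_J^2\le B/(nh)$.

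The true pair belongs to $\mathcal B\times\mathcal B$ and has all $E_J=0$. By the definition of $(\hat\psi,\hat a)$ and the triangle inequality, $\sum E_J(\hat\psi,\hat a)^2\le B\sum\xi_J^2$. The conditional expectation of this sum is at most $B\hat L/(nh)\le Bh^{2\alpha-1}$. By (19), on $\Omega$ the conditional MISE is at most $B\hat L^{-2\alpha}\le BL^{-2\alpha}$. Theorem 3 is proved.

**Proof of Theorem 4.** In this proof $B$ may depend on the sequence $\rho_n$.

*Integrability.* Every spike of level less than $j$ begins at a multiple of $2^{-j}$. Hence $\gamma_j$ is nonincreasing on each dyadic interval $I$ of level $j$. It follows that $2^{-j}d_I\le4\int_I\gamma_j$, and that $\gamma_j\le d_I$ on the last three quarters of $I$. Also $d_I\ge1$.

By (11), $\int_I\gamma_{j+1}\le(1+4m_j)\int_I\gamma_j$. Iterating, we find that every dyadic interval $J$ of level $i$ satisfies

$$\int_J\gamma\le\prod_{k\ge0}(1+4m_k)\int_J\gamma_i\le B\int_J\gamma_i. \tag{25}$$

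In particular, $\gamma$ is integrable.

*Clusters.* Let $L=2^j$ and $h=2^{-i}$ satisfy

$$20(\alpha+1)Lh\le1,\qquad \ell_j\le h/4. \tag{26}$$

For a cell $I$, take $J=[t_I,t_I+h)$ with window $W$. We claim that

$$\int_J\gamma\ge m_jd_I/L,\qquad \int_{W\setminus J}\gamma\le Bd_Ih. \tag{27}$$

The first inequality holds because $K_I\subset J$. For the second, by (25) it suffices to bound the integral of $\gamma_i$. The function $\gamma_j$ contributes at most $(\alpha+2)hd_I$, and spikes of level $j$ do not meet $W\setminus J$.

Consider an interval $I'$ of level $k$, $j<k<i$, whose spike meets $W$. The point $t_I$ is not interior to $I'$, and the spike is at distance at least $2^{-k-2}$ from the ends of $I'$. Hence $2^{-k}\le4(\alpha+1)h$. So $I'$ lies within $5(\alpha+1)h$ of $t_I$, and therefore in the middle half of $I$.

The point at which $d_{I'}$ is evaluated is at distance at least $2^{-k-2}>\ell_j$ from every multiple of $2^{-k}$. It thus belongs to no spike of levels $j,\dots,k-1$, and $d_{I'}\le d_I$. The intervals $I'$ of level $k$ under consideration have total length at most $10(\alpha+1)h$, so their spikes contribute at most $10(\alpha+1)hm_kd_I$. Summation over $k$ proves (27).

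Consequently, if (26) holds for $h=h(n,L)$, then every $G$ in the theorem has $(L,\ m_j/(BL),\ BLh/m_j)$-clusters.

*Choice of the level.* Set $\bar\rho_n:=\rho_n+q_n^{-2}$. For a small constant $c>0$, let $L=2^j$ be the largest power of two with $L^D\le cn^{2\alpha-1}\bar\rho_n^{4\alpha}$. For large $n$, $L$ exceeds a fixed positive power of $n$ and $L\le n$. Hence $m_j\ge\bar\rho_n\ge q_n^{-2}$.

By (13), $L\mu\le Bc^{1/(4\alpha)}m_j$. By (8), $Lh\le Bn^{-2/D}$ and $h\ge n^{-1/2}\ge4\ell_j$. Thus, for small $c$ and large $n$, condition (26) holds and $G$ has $(L,2Q^2\mu,q_n^{-2})$-clusters. Theorem 3 bounds the MISE by

$$BL^{-2\alpha}\le Br_n\bar\rho_n^{-\kappa}\le Br_n\rho_n^{-\kappa}.$$

The remaining finitely many $n$ are covered by increasing $B$. Theorem 4 is proved.

**Proof of Corollary 2.** The lower bound is part of Theorem 2. For the upper bound it suffices to consider large $n$. Let $L$ be the largest power of two with $L^D\le cn^{2\alpha-1}$. Let $G_0$ put mass $1/(2L)$ at the midpoint of each cell and mass $1/2$ beyond $1$. This is admissible because Assumption 3 implies $Q\ge2$.

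Since $Lh\to0$, every censoring distribution in $\mathcal F$ has $(L,1/(4L),0)$-clusters. By (13), $8Q^2\mu\le1/(4L)$ for small $c$. Theorem 3, with $2Q$ in place of $Q$, gives $R_n(G_0)\le BL^{-2\alpha}\le Br_n$. Corollary 2 is proved.

## 5. Conclusion

When the availability likelihood is an unknown smooth function of the censored lifetime, the censoring distribution decides whether the density can be estimated. A nowhere smooth one makes additional information unnecessary for consistency. However, no unknown censoring distribution restores the MCAR rate in the local minimax sense. For a density and an availability likelihood of the same smoothness $\alpha$, the best exponent is $2\alpha(2\alpha-1)/(4\alpha^2+4\alpha-1)$, and Corollary 1 identifies the attainable logarithmic factors.

Several questions remain open: (i) sharp constants; (ii) adaptation to $\alpha$ and $Q$; (iii) the best rate when $f^T$ and $w$ have different smoothness; (iv) whether the exponent in Proposition 1 is sharp; (v) performance for small samples, which was not studied here.
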